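\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{conditions}{Basic conditions}
\newtheorem*{condition}{An additional condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\opnorm}[1]{\mathopen{|\mkern-1.5mu|\mkern-1.5mu|}#1\mathclose{|\mkern-1.5mu|\mkern-1.5mu|}}

\title{Fast randomized iteration and the sign problem: an exponential lower bound for every unbiased compression rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast randomized iteration and its relatives in quantum Monte Carlo replace each iterate by an unbiased random vector with $m$ non-zero entries. When the matrix has entries of both signs, they rely on cancellation to suppress the exponential growth of noise suffered by a single walker. We prove that, for every spin or fermion Hamiltonian with short-range interactions on $\ell$ sites, no unbiased compression rule with $m=e^{o(\ell)}$ improves on the growth rate of a single walker to leading order in $\ell$, over any fixed interval of imaginary time. The rule may depend on the matrix, on its eigenvectors, and on the whole history of the simulation. Consequently, whenever the sign problem is extensive, an unbiased scheme whose mean square error is polynomially bounded in the dimension $n$ must store $n^{\Omega(1)}$ entries. We show that this applies to the two-dimensional Hubbard model at every coupling and every non-trivial filling. The results use no complexity-theoretic assumption. The main tool is a reverse triangle inequality for the imaginary-time evolution of sparse vectors.
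\end{abstract}

\section{Introduction}\label{sec:intro}

Monte Carlo methods can apply high powers of matrices that are far too large to store. If the matrix has entries of both signs, however, the answer is a small difference between large positive and negative contributions, and the relative error grows exponentially. For more than forty years, a principal line of attack on this \emph{sign problem} has been to evolve many signed walkers together and let them cancel \cite{Arnow,Anderson,KalosPederiva}. Its best known success is full configuration interaction quantum Monte Carlo (FCIQMC) \cite{Booth}.

Lim and Weare \cite{LimWeare} recast such methods as ordinary iterations interrupted by a random \emph{compression}, an unbiased map that leaves at most $m$ non-zero entries. They called the resulting schemes fast randomized iteration (FRI). For certain non-negative matrices they showed that $m$ can be independent of the dimension $n$. They asked how $m$ must scale for general matrices, and they expected that better compression rules would be found. Their formulation lets one pose the question for all cancellation methods at once. Given a matrix with a sign problem, is there \emph{any} compression rule that controls it with small $m$?

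In this article we answer that question for every Hamiltonian $H$ with short-range interactions on $\ell$ sites. Let $A=-H$, and let $\bar A$ be obtained from $A$ by replacing the off-diagonal entries with their absolute values. Write $\lambda\le\bar\lambda$ for the largest eigenvalues of the two matrices. The vector $e^{\beta A}\e_x$ grows at rate at most $\lambda$ in $\beta$, while the weight of a single walker grows at rate $\bar\lambda$. Let $Y$ be the approximation of $e^{\beta A}\e_x$ produced by an unbiased scheme with $m$ entries. We prove that, for fixed $\beta\ge1$ and $\log m=o(\ell)$,
\begin{equation}\label{eq:intro}
\beta\bar\lambda-o(\ell)\;\le\;\max_x\ \inf_{\text{schemes}}\ \log\E\|Y\|_1\;\le\;\beta\bar\lambda+\tfrac12\log n .
\end{equation}
The upper bound is achieved with $m=1$. Thus a subexponential population, however its cancellations are arranged, has the same leading growth rate as one walker. If $\bar\lambda-\lambda$ is proportional to $\ell$, as we prove it is for the two-dimensional Hubbard model, then $m$ must be at least a fixed power of $n$.

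Earlier mathematical work on sparsified iteration gives sufficient conditions for convergence. Lu and Wang \cite{LuWang} treat general symmetric matrices, with an $m$ that is exponential in the number of iterations. Weare and Webber \cite{WeareWebber} obtain dimension-independent bounds for linear systems under $1$-norm contractivity. Deterministic truncation converges when the eigenvector is compressible \cite{Hajlasz,Chandra}. In the other direction, Spencer, Blunt, and Foulkes \cite{Spencer} identified $\bar\lambda-\lambda$ as the rate that cancellation must overcome in FCIQMC. The population needed to overcome it has been studied through simulations and model equations \cite{Spencer,Shepherd}, and Assaraf, Caffarel, and Khelif \cite{Assaraf} analyzed the instability of the correlated walker method of \cite{KalosPederiva}. These studies concern particular algorithms. The hardness results of \cite{TroyerWiese,Marvian} concern all algorithms, but they are conditional and apply to worst-case Hamiltonians. We know of no earlier unconditional lower bound that covers all cancellation rules and applies to each individual Hamiltonian.

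The difficulty is that a sparse vector can undergo a great deal of cancellation in one iteration (see Remark~\ref{rem:onestep}). We show that the \emph{total} cancellation over a short interval of imaginary time, which comprises many iterations, is small. An inequality of this kind is known for the noise operator on the hypercube. It is the reverse Bonami--Beckner inequality for sparse functions, which arose in the study of population recovery \cite{WY,LovettZhang,DeSaksTang}. We prove a version for interacting Hamiltonians with arbitrary signs and phases, in weighted norms that allow it to be iterated.

Section~\ref{sec:qmc} describes the matrices and the single walker scheme, and Section~\ref{sec:gen} defines the class of schemes. The lower bounds are stated in Section~\ref{sec:lower}, and the inequality behind them is developed in Section~\ref{sec:cancel}. Section~\ref{sec:ex} treats examples. All proofs are collected at the end of the article.

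\section{The sign problem within quantum Monte Carlo}\label{sec:qmc}

Consider $\ell$ sites, each with $d\ge2$ states. Vectors and matrices are indexed by the $n=d^\ell$ configurations $x=(x_1,\dots,x_\ell)$. We write $\e_x$ for a standard basis vector and $\dist(x,y)$ for the number of sites at which $x$ and $y$ differ. Absolute values and inequalities are entry-wise unless we say otherwise. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum.

For a set $Q$ of sites, let $\alg(Q)$ be the algebra of matrices \emph{supported on} $Q$. In a spin system these are the matrices that act as the identity on all tensor factors outside $Q$. In a fermion system the sites are modes, $d=2$, and $\alg(Q)$ consists of the even polynomials in the operators $c_i,c_i^\dagger$, $i\in Q$, written in the occupation number basis. In both cases:
\begin{itemize}
\item matrices with disjoint supports commute, and $\alg(Q)$ contains every diagonal matrix whose entries depend only on $x_Q$;
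\item if $O\in\alg(Q)$, then $O_{yx}=0$ unless $x$ and $y$ agree outside $Q$. When they agree, $|O_{yx}|$ depends only on $(x_Q,y_Q)$. The entry $O_{xx}$ depends only on $x_Q$.
\end{itemize}

\begin{conditions}
We assume that $A=-H$ is Hermitian and that $A=\sum_aA_a$, where
\begin{equation}\label{eq:local}
A_a\in\alg(Q_a),\qquad 1\le|Q_a|\le k,\qquad \|A_a\|_1\le1,
\end{equation}
and each site belongs to at most $k$ of the sets $Q_a$. In particular $\|A\|_1\le k\ell$. No lattice structure, translation invariance, or spectral gap is assumed. Unless other dependence is indicated, $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.
\end{conditions}

Define $\bar A_{xx}=A_{xx}$ and $\bar A_{yx}=|A_{yx}|$ for $y\ne x$. To allow for conservation laws, fix a \emph{sector} $\Omega$, meaning a set of configurations with $A_{yx}=0$ whenever $x\in\Omega$ and $y\notin\Omega$. It may be the set of all configurations. Let $\lambda$ and $\bar\lambda$ be the largest eigenvalues of $A$ and $\bar A$ restricted to $\Omega$.

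Projector Monte Carlo methods randomize the iteration
\begin{equation}\label{eq:iter}
v_{t+1}=Kv_t,\qquad K=I+\varepsilon A .
\end{equation}
The simplest uses a single walker. It compresses a vector $v\neq0$ to $\|v\|_1(v_y/|v_y|)\e_y$ with probability $|v_y|/\|v\|_1$. If $\varepsilon\le1/(k\ell)$ then $|K|=I+\varepsilon\bar A$, and the compressed iterates $Y_t$ satisfy
\begin{equation}\label{eq:single}
\E Y_t=(I+\varepsilon A)^tv_0,\qquad \E|Y_t|=(I+\varepsilon\bar A)^t|v_0| .
\end{equation}
The signal is governed by $\lambda$ and the noise by $\bar\lambda$. We call the sign problem \emph{extensive} if $\bar\lambda-\lambda\ge\delta\ell$ for some $\delta>0$ independent of $\ell$.

\begin{remark}\label{rem:onestep}
One might expect that a few walkers in an exponentially large space have almost no opportunity to cancel. This is false if they are suitably placed. Let $A$ be the adjacency matrix of the hypercube $\{0,1\}^\ell$, with $\ell$ even. Let $v$ equal $+1$ on half of the $\ell$ neighbors of the origin, $-1$ on the other half, and zero elsewhere. Then $\|Av\|_1=\ell^2/2-\ell$, whereas $\|\bar A|v|\|_1=\ell^2$. Only $\ell$ entries have cancelled more than half of the output. A lower bound must exclude rules that keep producing such vectors.
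\end{remark}

\section{A general class of schemes}\label{sec:gen}

We retain only two properties of FRI. An \emph{$m$-sparse scheme} for \eqref{eq:iter} is a sequence of integrable random vectors $Y_0,Y_1,\dots$, adapted to a filtration $(\mathcal F_t)$, such that each $Y_t$ has at most $m$ non-zero entries and
\begin{equation}\label{eq:scheme}
\E Y_0=v_0,\qquad \E[Y_{t+1}\mid\mathcal F_t]=KY_t .
\end{equation}
The basic example is $Y_{t+1}=\Phi_{t+1}(KY_t)$ for an unbiased compression $\Phi_{t+1}$ \cite{LimWeare}. The definition also permits random sampling of the columns of $K$ \cite{Booth,Greene}, exact treatment of a subspace \cite{Petruzielo}, importance sampling with any guiding function, and any correlation between walkers. The rule may change signs, create entries where there were none, and spend unlimited time deciding what to do. An iteration that is normalized at each step is included if the product of the normalizing factors is retained as a weight.

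\subsection{Imaginary time}
To compare all step sizes with the same matrix exponential, we average along the trajectory with Poisson weights. Given $\beta>0$, let $N$ be a Poisson variable with mean $\beta/\varepsilon$, independent of the scheme, and set
\[
Y(\beta)=Y_N .
\]
Since $\E K^N=e^{\beta A}$, this is the scheme's approximation of $e^{\beta A}v_0$, and it has no time discretization error. For the single walker, \eqref{eq:single} shows that when $v_0$ is supported on $\Omega$,
\begin{equation}\label{eq:upper}
\E\|Y(\beta)\|_1=\bigl\|e^{\beta\bar A}|v_0|\bigr\|_1\le\sqrt n\,e^{\beta\bar\lambda}\|v_0\|_2 .
\end{equation}

\subsection{The measure of error}
Following \cite{LimWeare}, we measure error through low-dimensional projections, using the norm
\[
\opnorm{X}=\sup_{\|f\|_\infty\le1}\bigl(\E|f^*X|^2\bigr)^{1/2}.
\]
It equals $\|X\|_1$ when $X$ is not random. Averaging over vectors $f$ with independent random signs gives $\opnorm{X}^2\ge\E\|X\|_2^2$. Hence, if $X$ has at most $m$ non-zero entries,
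\begin{equation}\label{eq:norms}
\E\|X\|_1\le\sqrt m\,\opnorm{X}.
\end{equation}
Excess growth of $\E\|Y_t\|_1$ therefore forces a large error.

\begin{remark}\label{rem:moments}
In this generality a lower bound has to concern moments. A rule may output any sparse vector it likes with probability close to one, and restore unbiasedness on the remaining event. Condition \eqref{eq:scheme} alone therefore says nothing about a typical run.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We measure the size of the population by
\[
s=\frac{\lceil\log(4m)\rceil}{\ell},
\]
and assume throughout that $s\le1/5$. For fixed $d$, the limit $s\to0$ corresponds to $m=n^{o(1)}$.

\begin{theorem}\label{thm:main}
Assume the basic conditions and let $\beta\ge1$. There is a real function $h$ on the configurations, depending only on $A$, $k$, $\beta$, and $m$, with the following two properties. For every $\varepsilon>0$, every $v_0$, and every $m$-sparse scheme,
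\begin{equation}\label{eq:main1}
\E\|Y(\beta)\|_1\ge\sum_x|(v_0)_x|\,e^{h(x)} .
\end{equation}
For every $u\ge0$ with $\|u\|_2=1$,
\begin{equation}\label{eq:main2}
\sum_xu_x^2\,h(x)\ge\beta\,u^\tp\bar Au-\frac{C\beta^2\ell}{\log(1/s)} .
\end{equation}
\end{theorem}

Two choices of $u$ are of particular interest. If $u$ is a non-negative leading eigenvector of $\bar A$ on $\Omega$, we find one configuration $x\in\Omega$ for which every scheme satisfies
\begin{equation}\label{eq:perron}
\E\|Y(\beta)\|_1\ge|(v_0)_x|\exp\Bigl(\beta\bar\lambda-\frac{C\beta^2\ell}{\log(1/s)}\Bigr).
\end{equation}
Together with \eqref{eq:upper}, this gives \eqref{eq:intro}. If instead $\|v_0\|_2=1$ and $u=|v_0|$, then $u_x\ge u_x^2$ and Jensen's inequality give
\begin{equation}\label{eq:warm}
\E\|Y(\beta)\|_1\ge\exp\Bigl(\beta\,|v_0|^\tp\bar A|v_0|-\frac{C\beta^2\ell}{\log(1/s)}\Bigr).
\end{equation}
This bound applies even when the scheme is started from the exact ground state of $H$. In that case $|v_0|^\tp\bar A|v_0|-\lambda$ is the amount by which the energy of the ground state falls when all signs are ignored.

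These estimates translate into a lower bound on the error after a deterministic number of iterations. Note that $\|v_t\|_2\le(1+\varepsilon\lambda)^t$ in the following statement.

\begin{corollary}\label{cor:main}
Let $\delta>0$ and $p\ge1$. There are positive constants $c_*$, $C_*$, and $\ell_*$, depending only on $k$, $d$, $\delta$, and $p$, for which the following holds. Suppose that $\ell\ge\ell_*$ and $\bar\lambda-\lambda\ge\delta\ell$. Then there is a configuration $x\in\Omega$ such that, for every $\varepsilon<1/(k\ell)$, every $v_0$ supported on $\Omega$ with $\|v_0\|_2=1$ and $|(v_0)_x|\ge n^{-p}$, and every $m$-sparse scheme with $m\le n^{c_*}$,
\[
\opnorm{Y_t-v_t}\ge n^p\,(1+\varepsilon\lambda)^t\qquad\text{for some }t\le C_*/\varepsilon .
\]
The condition on $(v_0)_x$ can be replaced by $|v_0|^\tp\bar A|v_0|\ge\lambda+\delta\ell$.
\end{corollary}

Within a bounded amount of imaginary time, then, the error exceeds the signal by any prescribed power of $n$. For large $p$, removing this mean square error by averaging independent replicas would cost more than diagonalizing $A$. On the other hand, $m=n$ gives no error at all. So when the sign problem is extensive, the smallest usable $m$ satisfies $\log m=\Theta(\log n)$.

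\subsection{Bounds that are uniform in time}
In Theorem~\ref{thm:main}, longer times require smaller $s$. This restriction disappears if the Hamiltonian can change the state of any one site, as it can in a transverse field.

\begin{condition}
There is an $\eta>0$ such that
\begin{equation}\label{eq:field}
|A_{yx}|\ge\eta\qquad\text{whenever }\dist(x,y)=1 .
\end{equation}
In this case $\Omega$ is the set of all configurations.
\end{condition}

\begin{theorem}\label{thm:uniform}
Assume the basic conditions and \eqref{eq:field}. For every $\varepsilon>0$, every $v_0$, every $m$-sparse scheme, and all $\beta\ge1$,
\[
\E\|Y(\beta)\|_1\ge s^\ell\,\|v_0\|_1\exp\Bigl[\beta\Bigl(\bar\lambda-\frac{C\ell s^{c}}{\eta}\Bigr)\Bigr].
\]
\end{theorem}

Under \eqref{eq:field}, the best asymptotic growth rate among all $m$-sparse schemes thus lies between $\bar\lambda-C\ell s^c/\eta$ and $\bar\lambda$, from every non-zero initial vector.

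\section{Cancellation in sparse vectors}\label{sec:cancel}

An unbiased compression cannot decrease the expectation of a norm. We may therefore ignore all the compressions in a time interval of length $\tau$ and use only the sparsity of the vector at its start. What is needed is a lower bound on the norm of $e^{\tau A}v$ that is valid for all sparse $v$.

For a positive vector $\phi$, let $\|v\|_\phi=\sum_x\phi(x)|v_x|$, and use the same symbol for the induced matrix norm. For $\Gamma\ge1$, call $\phi$ \emph{$\Gamma$-regular} if $\phi(y)\le\Gamma^{\dist(x,y)}\phi(x)$ for all $x$ and $y$. In that case
\begin{equation}\label{eq:regular}
\|O\|_\phi\le\Gamma^{|Q|}\|O\|_1\qquad\text{for }O\in\alg(Q).
\end{equation}
The triangle inequality gives $|e^{\tau A}v|\le e^{\tau\bar A}|v|$. Our central estimate reverses it.

\begin{theorem}\label{thm:reverse}
Under the basic conditions there is a constant $C_0\ge1$, depending only on $k$, with the following property. If $\phi$ is $\Gamma$-regular, $0\le\tau\le1/(C_0\Gamma^{C_0})$, and $v$ has at most $m$ non-zero entries, then
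\[
\|e^{\tau A}v\|_\phi\ge\exp\Bigl(-C_0\ell\bigl[\Gamma^{C_0}\tau^2+s\log^2(\Gamma/s)\bigr]\Bigr)\,\bigl\|e^{\tau\bar A}|v|\bigr\|_\phi .
\]
\end{theorem}

Growth over the interval is measured on the scale $\tau\ell$. With $\Gamma$ fixed and $\tau=\sqrt s$, both losses are negligible on that scale. The second loss accounts for cancellation between the descendants of different entries of $v$. The first accounts for cancellation among the descendants of a single entry.

\subsection{Cancellation between different entries}
We extract one entry of $v$ by applying a diagonal matrix built from terms of small support. Fix a configuration $x$. For a set $Q$ of sites, let $Z_Q\in\alg(Q)$ be the diagonal matrix whose entry at $y$ is $1$ if $y_i\ne x_i$ for all $i\in Q$, and $0$ otherwise.

\begin{lemma}\label{lem:isolate}
Let $S$ be a set of at most $m$ configurations containing $x$. There is a matrix $P=\sum_Qp_QZ_Q$ with $P_{xx}=1$ and $P_{yy}=0$ for all $y\in S\setminus\{x\}$, such that for every $\Theta\ge1$,
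\[
\sum_Q|p_Q|\,\Theta^{|Q|}\le(\Theta/s)^{5s\ell\,(1+\log_2(1/s))}.
\]
\end{lemma}

The construction follows the probabilistic polynomials for the OR function \cite{Beigel,Tarui,Bhandari}, with attention to the size of the coefficients. If $v$ is supported on $S$, then $Pv=v_x\e_x$, and so
\begin{equation}\label{eq:key}
v_x\,e^{\tau A}\e_x=\bigl(e^{\tau A}Pe^{-\tau A}\bigr)\,e^{\tau A}v .
\end{equation}
The descendants of $x$ can thus be recovered from $e^{\tau A}v$ after all cancellation has taken place. The matrix that recovers them is controlled by the classical commutator expansion for lattice systems \cite[Section~6.2]{BratteliRobinson}, which we need in the following form.

\begin{lemma}\label{lem:local}
If $\phi$ is $\Gamma$-regular, $O\in\alg(Q)$, and $0\le\tau\le1/(4k(e\Gamma)^k)$, then
\[
\|e^{\tau A}Oe^{-\tau A}\|_\phi\le2(e\Gamma)^{|Q|}\|O\|_1 .
\]
\end{lemma}

\subsection{Cancellation among the descendants of one entry}
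In time $\tau$ a walker makes about $\tau\ell$ local moves. Only about $\tau^2\ell$ of them are close enough to another move to interfere with it. We make this precise by comparison with a coupled cluster state, a device also used in the analysis of weakly interacting spins \cite{BDL}.

\begin{lemma}\label{lem:single}
If $\phi$ is $\Gamma$-regular and $0\le\tau\le1/(C\Gamma^C)$, then for every $x$,
\[
\|e^{\tau A}\e_x\|_\phi\ge\exp(-C\Gamma^C\tau^2\ell)\,\|e^{\tau\bar A}\e_x\|_\phi .
\]
\end{lemma}

\subsection{The choice of weights}
To iterate Theorem~\ref{thm:reverse} we would like to use the weights $e^{\sigma\bar A}\mathbf 1$, where $\sigma$ is the time remaining. These need not be regular, because changing one site can release a cascade of moves. We therefore cap the benefit of each move at a level $R$, and then regularize by a sup-convolution, as in the theory of viscosity solutions \cite{CIL}. The symmetry of $\bar A$ shows that the cap costs little, by an argument in the style of the Donsker--Varadhan formula \cite{DV}.

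\begin{lemma}\label{lem:weights}
Let $R\ge1$. There are positive vectors $\phi_\sigma$, $\sigma\ge0$, with $\phi_0=\mathbf 1$, such that
\begin{enumerate}
\item[(i)] $\phi_\sigma$ is $\Gamma_\sigma$-regular, where $\Gamma_\sigma=\exp(3k^3R\sigma)$;
\item[(ii)] $\phi_{\sigma+\tau}\le e^{\tau\bar A}\phi_\sigma$ for all $\sigma,\tau\ge0$;
\item[(iii)] $\sum_xu_x^2\log\phi_\sigma(x)\ge\sigma\,(u^\tp\bar Au-k\ell/R)$ for all $u\ge0$ with $\|u\|_2=1$.
\end{enumerate}
If \eqref{eq:field} holds, there are also such vectors with $\Gamma_\sigma=3k^3R/\eta$ for all $\sigma$.
\end{lemma}

\section{Examples}\label{sec:ex}

To apply Corollary~\ref{cor:main} one has only to check that the sign problem is extensive. We do this for two standard models. A third example shows that the bound on the number of terms per site cannot be dropped.

\subsection{The Hubbard model}
On the periodic $L\times L$ square lattice, let
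\[
H=-\sum_{\langle i,j\rangle}\ \sum_{\alpha\in\{\uparrow,\downarrow\}}\bigl(c_{i\alpha}^\dagger c_{j\alpha}+c_{j\alpha}^\dagger c_{i\alpha}\bigr)+U\sum_in_{i\uparrow}n_{i\downarrow}.
\]
There are $\ell=2L^2$ modes. After the interaction is split into terms of norm at most one, the basic conditions hold with $k$ depending only on $U$. Let $\Omega$ be the sector with $N_\uparrow$ electrons of spin up and $N_\downarrow$ of spin down.

\begin{theorem}\label{thm:hubbard}
For every real $U$ and every $\nu\in(0,1/2]$ there is a $\delta>0$ such that $\bar\lambda-\lambda\ge\delta\ell$ for all sufficiently large $L$, all $N_\uparrow$ with $\nu\le N_\uparrow/L^2\le1-\nu$, and all $N_\downarrow$.
\end{theorem}

In the site basis, therefore, every unbiased scheme for this model needs $e^{\Omega(L^2)}$ entries to escape the error in Corollary~\ref{cor:main}.

\subsection{A frustrated antiferromagnet}
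Consider the Heisenberg model $H=\sum_{\langle i,j\rangle}\mathbf S_i\cdot\mathbf S_j$ for spins $1/2$ on a periodic triangular lattice with $\ell$ sites and even side length at least four. Its $3\ell$ bonds split into $\ell$ triangles, each with energy at least $-3/4$. Hence $\lambda\le3\ell/4$. In the $S^z$ basis,
\[
\bar A=\sum_{\langle i,j\rangle}\bigl(S_i^xS_j^x+S_i^yS_j^y-S_i^zS_j^z\bigr).
\]
Choose a perfect matching of the lattice, and let $u$ be the tensor product over its bonds of
\[
\tfrac12\sqrt{1+\theta}\,(\e_{01}+\e_{10})+\tfrac12\sqrt{1-\theta}\,(\e_{00}+\e_{11}).
\]
Each of the $\ell/2$ matched bonds contributes $(1+2\theta)/4$ to $u^\tp\bar Au$. Each of the other $5\ell/2$ bonds contributes $(1-\theta^2)/4$. Taking $\theta=1/5$ gives $\bar\lambda-\lambda\ge\ell/40$.

Adding the field $-2\eta\sum_iS_i^x$ to $H$ raises $\lambda$ by at most $\eta\ell$ and does not lower $\bar\lambda$. With $\eta=1/80$ we obtain an extensive sign problem to which Theorem~\ref{thm:uniform} also applies.

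\subsection{A Hamiltonian outside the basic conditions}
Let $\gamma_j=c_j+c_j^\dagger$ and $A=\sum_{j=2}^\ell\mathrm i\gamma_1\gamma_j$. Each term involves two modes, but the first mode belongs to every term. The terms anticommute, so $A^2=(\ell-1)I$, as for Huang's signed hypercube \cite{Huang}. Thus $\lambda=\sqrt{\ell-1}$, while $\bar\lambda=\ell-1$, and the sign problem is extensive. Nevertheless $K^t\e_x$ lies in the span of $\e_x$ and $A\e_x$ for all $t$. The exact iteration from $\e_x$ is an $\ell$-sparse scheme with no error.

\section{Discussion}

Viewing a walker method as an iteration with unbiased compression makes it possible to optimize over all such methods. For short-range Hamiltonians and subexponential populations, the optimal growth rate is that of one walker, to leading order. When the sign problem is extensive, no choice of rule gives a cost that is independent of dimension, polynomial in the number of sites, or even $n^{o(1)}$.

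The conclusion has definite limits. It concerns moments of the error, for the reason given in Remark~\ref{rem:moments}. It does not cover biased methods, which include the fixed-node and initiator \cite{Cleland} approximations, deterministic truncation, and iterations that discard their normalizing factors. It does not cover long-range hopping, or Hamiltonians written in delocalized orbitals. A change of basis that preserves the basic conditions can help, but to leading order only by lowering $\bar\lambda$. Finally, our constants are far too weak to predict the population needed for a system of a given size, where the choice of compression rule can matter a great deal \cite{Greene}.

Two questions remain open. We have shown that $m$ must be a power of $n$, but we have not determined the best exponent, which may well be less than one. We also do not know whether a bound that is uniform in time, like Theorem~\ref{thm:uniform}, holds from a suitable initial vector without \eqref{eq:field}.

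\appendix
\section*{List of proofs}

\begin{proof}[Proof of Lemma \textup{\ref{lem:isolate}}]
Put $b=s\ell=\lceil\log(4m)\rceil$ and $r=5b\le\ell$. For each integer $j$ with $0\le j\le\log_2(1/s)$, let $J_j$ be a random set that contains each site independently with probability $2^{-j}$. Let $N_j(y)$ be the number of sites in $J_j$ at which $y$ differs from $x$.

Take $y\in S\setminus\{x\}$. If $\dist(x,y)\le2b$, then $1\le N_0(y)\le r$. Otherwise $2^jb<\dist(x,y)\le2^{j+1}b$ for some $j$ in our range. For this $j$, the variable $N_j(y)$ is binomial with mean in $(b,2b]$, so
\[
\mathbf P[N_j(y)=0]\le e^{-b},\qquad \mathbf P[N_j(y)>r]\le2^{-r}\,\E\,2^{N_j(y)}\le2^{-5b}e^{2b}\le e^{-b}.
\]
Since $2me^{-b}\le1/2$, we can fix the sets $J_j$ so that every $y\in S\setminus\{x\}$ has $1\le N_j(y)\le r$ for some $j$. Define
\[
P_j=\sum_{Q\subset J_j,\ |Q|\le r}(-1)^{|Q|}Z_Q,\qquad P=\prod_jP_j .
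\]
The entry of $P_j$ at $y$ is $\sum_{i\le r}(-1)^i\binom{N_j(y)}{i}$. This equals $1$ if $N_j(y)=0$, and $0$ if $1\le N_j(y)\le r$. Hence $P$ has the required values on $S$.

The weighted sum of the coefficients of $P_j$ is at most
\[
\sum_{i\le r}\binom{\ell}{i}\Theta^i\le(e\Theta\ell/r)^r\le(\Theta/s)^{5s\ell}.
\]
Because $Z_QZ_{Q'}=Z_{Q\cup Q'}$, these weighted sums are submultiplicative. There are at most $1+\log_2(1/s)$ factors.
\end{proof}

\begin{proof}[Proof of Lemma \textup{\ref{lem:local}}]
We have
\[
e^{\tau A}Oe^{-\tau A}=\sum_{j\ge0}\frac{\tau^j}{j!}\sum_{a_1,\dots,a_j}[A_{a_j},[\dots,[A_{a_1},O]\dots]].
\]
A commutator vanishes unless each $Q_{a_i}$ meets $Q\cup Q_{a_1}\cup\dots\cup Q_{a_{i-1}}$. So at most $k^j(|Q|+jk)^j$ commutators of order $j$ are non-zero. Each is supported on at most $|Q|+jk$ sites and has $1$-norm at most $2^j\|O\|_1$. Using \eqref{eq:regular} and the bound $(|Q|+jk)^j/j!\le e^{|Q|+jk}$, we obtain
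\[
\|e^{\tau A}Oe^{-\tau A}\|_\phi\le(e\Gamma)^{|Q|}\|O\|_1\sum_{j\ge0}\bigl(2k\tau(e\Gamma)^k\bigr)^j\le2(e\Gamma)^{|Q|}\|O\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \textup{\ref{lem:single}}]
Let $F(y)$ be the set of sites at which $y$ differs from $x$. We first define excitation matrices $X_y\in\alg(F(y))$ with $X_y\e_x=\e_y$. For spins, $X_y$ is the product over $i\in F(y)$ of the one-site matrices that send the state $x_i$ to $y_i$ and all other states to zero. For fermions we need only those $y$ with $|F(y)|$ even. Then $X_y$ is the product over $i\in F(y)$ of $c_i^\dagger$ (if $x_i=0$) or $c_i$ (if $x_i=1$), with the appropriate overall sign. In both cases $X_x=I$, $\|X_y\|_1=1$, and the $X_y$ commute with one another. If $F(y)$ and $F(y')$ intersect, then $X_yX_{y'}=0$. Otherwise the product is, up to sign, the excitation matrix that makes both changes. Set
\[
T=\sum_{y\ne x}A_{yx}X_y,\qquad \bar T=\sum_{y\ne x}|A_{yx}|\bar X_y,
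\]
where the $\bar X_y$ are the spin excitation matrices.

\emph{Step 1: comparison with a coupled cluster state.} We show that
\begin{equation}\label{eq:cc}
\Bigl|\log\|e^{\tau A}\e_x\|_\phi-\tau A_{xx}-\log\|e^{\tau T}\e_x\|_\phi\Bigr|\le C\Gamma^C\tau^2\ell .
\end{equation}
Write $T=\sum_aT_a$, where $T_a=\sum_{y\ne x}(A_a)_{yx}X_y$ belongs to $\alg(Q_a)$ and has $\|T_a\|_1\le1$. For $0\le\sigma\le\tau$, put
\[
\Delta_a(\sigma)=e^{-\sigma T}A_ae^{\sigma T}-A_a .
\]
Since the $T_b$ commute with one another, we may replace $T$ here by the sum of the at most $k^2$ terms $T_b$ for which $Q_b$ meets $Q_a$. So $\Delta_a(\sigma)$ is supported on at most $k^3$ sites, and
$\|\Delta_a(\sigma)\|_1\le e^{2k^2\sigma}-1\le4k^2\sigma$.
The matrix
\[
G_a(\sigma)=\sum_y(\Delta_a(\sigma))_{yx}X_y
\]
obeys the same two bounds. It commutes with $T$, and $G_a(\sigma)\e_x=\Delta_a(\sigma)\e_x$.

Let $G=\sum_aG_a$ and $\xi(\sigma)=e^{\sigma(A_{xx}+T)}\e_x$. Using $A\e_x=(A_{xx}+T)\e_x$, we find
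\[
A\xi(\sigma)=e^{\sigma(A_{xx}+T)}\bigl(A_{xx}+T+G(\sigma)\bigr)\e_x=\xi'(\sigma)+G(\sigma)\xi(\sigma).
\]
The non-zero vector $z(\sigma)=e^{(\tau-\sigma)A}\xi(\sigma)$ therefore satisfies
\[
z'(\sigma)=-e^{(\tau-\sigma)A}G(\sigma)e^{-(\tau-\sigma)A}\,z(\sigma).
\]
By Lemma~\ref{lem:local}, the matrix on the right has $\phi$-norm at most $8k^3(e\Gamma)^{k^3}\sigma\ell$. This bounds the absolute value of the derivative of $\log\|z(\sigma)\|_\phi$ almost everywhere. Integration from $0$ to $\tau$ gives \eqref{eq:cc}.

The same estimate holds with $\bar A$ and $\bar T$ in place of $A$ and $T$. To see this, group the off-diagonal entries of $\bar A$ according to the set $F$ of sites that change. These entries are absolute values of entries of $\sum_{a:\,Q_a\supset F}A_a$. So each group is a spin matrix of $1$-norm at most $k$, supported on the union of the sets $Q_a\supset F$. Each site lies in a bounded number of these supports. The diagonal of $\bar A$ is the sum of the diagonals of the $A_a$. Thus $\bar A$ satisfies the basic conditions for spins, with $k$ replaced by a constant depending only on $k$.

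\emph{Step 2: removal of the signs.} It remains to prove that
\begin{equation}\label{eq:polymer}
\|e^{\tau\bar T}\e_x\|_\phi\le\exp(C\Gamma^C\tau^2\ell)\,\|e^{\tau T}\e_x\|_\phi .
\end{equation}
Call two sites adjacent if they lie in a common $Q_a$. Call $y\ne x$ a \emph{move} if $A_{yx}\ne0$, and a \emph{cluster} if $F(y)$ is connected. Every move is a cluster. Every configuration $y$ splits uniquely into clusters $\gamma$, one for each connected component of $F(y)$.

Since $X_y^2=0$ for $y\ne x$, we have $e^{\tau T}=\prod_{y\ne x}(I+\tau A_{yx}X_y)$. The entry $(e^{\tau T})_{yx}$ is therefore a sum over the ways to produce $y$ by moves on disjoint sets of sites. Each such move lies within one cluster of $y$, so the sum factors. Writing $w(\gamma)=(e^{\tau T})_{\gamma x}$ and $\bar w(\gamma)=(e^{\tau\bar T})_{\gamma x}$, we get
\[
|(e^{\tau T})_{yx}|=\prod_{\gamma\text{ of }y}|w(\gamma)|,\qquad (e^{\tau\bar T})_{yx}=\prod_{\gamma\text{ of }y}\bar w(\gamma).
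\]
Split $\bar w(\gamma)=\tau|A_{\gamma x}|+w_2(\gamma)$, where $w_2(\gamma)\ge0$ collects the terms with at least two moves. Then $|w(\gamma)|\ge\tau|A_{\gamma x}|-w_2(\gamma)$, and hence
\[
\bar w(\gamma)\le|w(\gamma)|+2w_2(\gamma).
\]
Insert this bound in $\sum_y\phi(y)\prod_\gamma\bar w(\gamma)$ and expand the product. A term of the expansion is determined by the set of clusters that receive the factor $2w_2$, together with the configuration $y'$ formed by the remaining clusters. By regularity, $\phi(y)\le\phi(y')\prod\Gamma^{|F(\gamma)|}$, where the product is over that set. Summing without restriction over $y'$ and over sets of clusters gives
\[
\|e^{\tau\bar T}\e_x\|_\phi\le\|e^{\tau T}\e_x\|_\phi\,\exp\Bigl(2\sum_\gamma\Gamma^{|F(\gamma)|}w_2(\gamma)\Bigr).
\]

To bound the last sum, form a graph whose vertices are the non-empty subsets of the sets $Q_a$. Join two of them if they intersect or contain adjacent sites. This graph has at most $C\ell$ vertices and degree at most $C$. It has at most $C^j\ell$ connected sets of $j$ vertices, as one sees by traversing a spanning tree of each such set. For each vertex $F$, the moves with $F(y)=F$ satisfy $\sum_y|A_{yx}|\le k$. Consequently, for $\tau$ in the stated range,
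\[
\sum_\gamma\Gamma^{|F(\gamma)|}w_2(\gamma)\le\ell\sum_{j\ge2}(Ck\Gamma^k\tau)^j\le C\Gamma^{2k}\tau^2\ell .
\]
This proves \eqref{eq:polymer}. Combining it with the two versions of \eqref{eq:cc} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:reverse}}]
Let $S$ be the support of $v$. For each $x\in S$, take $P$ from Lemma~\ref{lem:isolate} and apply Lemma~\ref{lem:local} to each of its terms $Z_Q$. With $\Theta=e\Gamma$, identity \eqref{eq:key} gives
\[
|v_x|\,\|e^{\tau A}\e_x\|_\phi\le2(e\Gamma/s)^{5s\ell(1+\log_2(1/s))}\,\|e^{\tau A}v\|_\phi .
\]
Sum over $x\in S$. Since $2m\le e^{s\ell}$ and $\log(\Gamma/s)\ge1$, we obtain
\[
\sum_x|v_x|\,\|e^{\tau A}\e_x\|_\phi\le\exp\bigl(Cs\ell\log^2(\Gamma/s)\bigr)\,\|e^{\tau A}v\|_\phi .
\]
By Lemma~\ref{lem:single}, the left side is at least $\exp(-C\Gamma^C\tau^2\ell)\sum_x|v_x|\,\|e^{\tau\bar A}\e_x\|_\phi$. The last sum equals $\|e^{\tau\bar A}|v|\|_\phi$, because $e^{\tau\bar A}$ has non-negative entries.
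\end{proof}

\begin{proof}[Proof of Lemma \textup{\ref{lem:weights}}]
Let $g_\sigma$ solve the system
\begin{equation}\label{eq:ode}
\frac{d}{d\sigma}g_\sigma(y)=A_{yy}+\sum_{y'\ne y}|A_{y'y}|\min\bigl\{e^{g_\sigma(y')-g_\sigma(y)},R\bigr\},\qquad g_0=0 .
\end{equation}
The right side is bounded and Lipschitz in $g$, so the solution exists for all $\sigma$. For either choice of $\Gamma_\sigma$, define
\[
\phi_\sigma(x)=\max_y\ e^{g_\sigma(y)}\,\Gamma_\sigma^{-\dist(x,y)} .
\]
In both cases $\Gamma_\sigma\ge1$, since $\eta\le k$. Hence $\phi_0=\mathbf 1$, and (i) follows from the triangle inequality for $\dist$.

For (iii), consider a pair $\{x,y\}$, labeled so that $r=e^{g_\sigma(y)-g_\sigma(x)}\ge1$. Then
\[
u_x^2\min\{r,R\}+u_y^2/r\ge2u_xu_y-u_y^2/R .
\]
Indeed, the left side is at least $2u_xu_y$ if $r\le R$, and at least $Ru_x^2$ if $r>R$. Multiply by $|A_{yx}|=|A_{xy}|$ and sum over pairs. Since $\|A\|_1\le k\ell$, we find
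\[
\frac{d}{d\sigma}\sum_xu_x^2\,g_\sigma(x)\ge u^\tp\bar Au-k\ell/R .
\]
Property (iii) follows because $\log\phi_\sigma\ge g_\sigma$.

For (ii), fix $\sigma$ and $x$. Let $y$ attain the maximum defining $\phi_\sigma(x)$, and let $D$ be the set of sites where $x$ and $y$ differ. Consider a term $y'$ in \eqref{eq:ode} with $A_{y'y}\ne0$, and let $F$ be the set of sites where $y'$ differs from $y$. Call $y'$ \emph{remote} if no $Q_a$ containing $F$ meets $D$. In that case $F$ is disjoint from $D$. Making the same change to $x$ then gives a configuration $x'$ with
\[
|A_{x'x}|=|A_{y'y}|,\qquad \dist(x',y')=|D|,\qquad \frac{\phi_\sigma(x')}{\phi_\sigma(x)}\ge e^{g_\sigma(y')-g_\sigma(y)} .
\]
Distinct $y'$ give distinct $x'$.

If $y'$ is not remote, then $F$ lies in the union of the sets $Q_a$ that meet $D$. This union has at most $k^2|D|$ sites and meets at most $k^3|D|$ terms of $A$. So the $y'$ that are not remote contribute at most $k^3R|D|$ to \eqref{eq:ode}. Also $|A_{xx}-A_{yy}|\le2k|D|$. Altogether,
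\begin{equation}\label{eq:compare}
\frac{d}{d\sigma}g_\sigma(y)\le A_{xx}+\sum_{y'\text{ remote}}|A_{x'x}|\frac{\phi_\sigma(x')}{\phi_\sigma(x)}+3k^3R|D| .
\end{equation}

The function $\sigma\mapsto\log\phi_\sigma(x)$ is Lipschitz. Wherever it is differentiable, its derivative equals that of a maximizing branch, namely
\[
\frac{d}{d\sigma}g_\sigma(y)-|D|\,\frac{d}{d\sigma}\log\Gamma_\sigma .
\]
For the first choice of $\Gamma_\sigma$, the second term here cancels the last term of \eqref{eq:compare}. For the second choice, consider the $|D|$ configurations $x''$ obtained from $x$ by copying the state of $y$ at one site of $D$. None of them is among the $x'$. Each satisfies $|A_{x''x}|\ge\eta$ and $\phi_\sigma(x'')\ge\Gamma_\sigma\phi_\sigma(x)$. Together they contribute at least $3k^3R|D|$ to $(\bar A\phi_\sigma)(x)/\phi_\sigma(x)$.

In both cases $\frac{d}{d\sigma}\phi_\sigma\le\bar A\phi_\sigma$ almost everywhere. Since $e^{\theta\bar A}$ is non-negative for $\theta\ge0$, the vector $e^{(\tau-\theta)\bar A}\phi_{\sigma+\theta}$ is non-increasing in $\theta\in[0,\tau]$. This gives (ii).
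\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:main}}]
For any weighted norm, \eqref{eq:scheme} and Jensen's inequality give $\E\|Y_{i+j}\|_\phi\ge\E\|K^jY_i\|_\phi$. Average over independent Poisson variables $i$ and $j$ with means $\sigma/\varepsilon$ and $\tau/\varepsilon$, and use the triangle inequality in $j$. The result is
\begin{equation}\label{eq:jensen}
\E\|Y(\sigma+\tau)\|_\phi\ge\E\|e^{\tau A}Y(\sigma)\|_\phi ,
\end{equation}
where $Y(0)=Y_0$ and infinite values are allowed. In particular,
\begin{equation}\label{eq:trivial}
\E\|Y(\beta)\|_1\ge\|e^{\beta A}v_0\|_1\ge e^{-k\beta\ell}\|v_0\|_1 .
\end{equation}
Let $c_1\le1/(12C_0k^3)$ be a small positive constant. If $\beta\ge c_1\log(1/s)$, the theorem holds with $h=-k\beta\ell$, because $u^\tp\bar Au\le k\ell$. So assume that $1\le\beta<c_1\log(1/s)$. By taking $c_1$ small enough we may then assume that $C_0s^{1/4}\le1$. Set
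\[
\Gamma=s^{-1/(4C_0)},\qquad J=\lceil\beta/\sqrt s\,\rceil,\qquad \tau=\beta/J,\qquad R=\frac{\log\Gamma}{3k^3\beta}\ge1 .
\]
Then $\sqrt s/2\le\tau\le\sqrt s\le1/(C_0\Gamma^{C_0})$. The weights of Lemma~\ref{lem:weights} are $\Gamma$-regular for $\sigma\le\beta$. Denote the factor in Theorem~\ref{thm:reverse} by $e^{-\kappa}$, and put
\[
a_j=\E\|Y(j\tau)\|_{\phi_{\beta-j\tau}},\qquad 0\le j\le J .
\]
Let $\phi=\phi_{\beta-(j+1)\tau}$. Since $Y(j\tau)$ has at most $m$ non-zero entries, \eqref{eq:jensen}, Theorem~\ref{thm:reverse}, the symmetry of $\bar A$, and Lemma~\ref{lem:weights}(ii) give
\[
a_{j+1}\ge\E\|e^{\tau A}Y(j\tau)\|_\phi\ge e^{-\kappa}\,\E\bigl[(e^{\tau\bar A}\phi)^\tp|Y(j\tau)|\bigr]\ge e^{-\kappa}a_j .
\]
The total loss is
\[
J\kappa\le C_0\beta\ell\Bigl[s^{-1/4}\tau+\frac{4s\log^2(1/s)}{\tau}\Bigr]\le C\beta\ell s^{1/4}.
\]
Also $a_J=\E\|Y(\beta)\|_1$ and $a_0\ge\|v_0\|_{\phi_\beta}$. Therefore
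\begin{equation}\label{eq:chain}
\E\|Y(\beta)\|_1\ge\exp(-C\beta\ell s^{1/4})\,\|v_0\|_{\phi_\beta}.
\end{equation}
This is \eqref{eq:main1} with $h=\log\phi_\beta-C\beta\ell s^{1/4}$. Finally, \eqref{eq:main2} follows from Lemma~\ref{lem:weights}(iii), since
\[
\frac{k\beta\ell}{R}+C\beta\ell s^{1/4}\le\frac{C\beta^2\ell}{\log(1/s)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \textup{\ref{cor:main}}]
Fix $\beta\ge1$ with $\beta\delta/2\ge(2p+3)\log d$. We may assume that $m=\lfloor n^{c_*}\rfloor$. Choose $c_*\le1$ small enough and $\ell_*\ge2$ large enough that $s\le1/5$ and the error term in \eqref{eq:main2} is at most $\beta\delta\ell/2$. Under either hypothesis on $v_0$, \eqref{eq:perron} or \eqref{eq:warm} shows that every $m$-sparse scheme satisfies
\begin{equation}\label{eq:contra}
\E\|Y(\beta)\|_1\ge n^{-p}e^{\beta\lambda+\beta\delta\ell/2}\ge n^{p+3}e^{\beta\lambda}.
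\end{equation}

Let $t_*=\lceil6\beta/\varepsilon\rceil\le7\beta/\varepsilon$, and suppose that a scheme has $\opnorm{Y_t-v_t}<n^p(1+\varepsilon\lambda)^t$ for all $t\le t_*$. As $K$ is positive definite, $\|v_t\|_1\le\sqrt n(1+\varepsilon\lambda)^t$. So \eqref{eq:norms} gives
\[
\E\|Y_t\|_1\le2n^{p+1}(1+\varepsilon\lambda)^t\qquad(t\le t_*).
\]
Modify the scheme after step $t_*$ so that it uses the single walker rule. It is still $m$-sparse. Since $\|K\|_1\le2$ and $1+\varepsilon\lambda\le2$, it satisfies $\E\|Y_t\|_1\le2n^{p+1}2^t$ for $t>t_*$. For the Poisson variable $N$, we have $\E(1+\varepsilon\lambda)^N=e^{\beta\lambda}$ and
\[
\E\bigl[2^N;\,N>t_*\bigr]\le2^{-t_*}\,\E\,4^N=2^{-t_*}e^{3\beta/\varepsilon}\le e^{-\beta/\varepsilon}\le e^{\beta\lambda}.
\]
The modified scheme thus has $\E\|Y(\beta)\|_1\le4n^{p+1}e^{\beta\lambda}$. This contradicts \eqref{eq:contra}, because $n\ge4$.
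\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:uniform}}]
Let $c=1/(4C_0)$, $\Gamma=s^{-c}$, and $R=\eta\Gamma/(3k^3)$. If $R<1$ or $C_0s^{1/4}>1$, then $s^c/\eta$ is bounded below by a positive constant, and the claim follows from \eqref{eq:trivial}.

Otherwise, use the second family of weights in Lemma~\ref{lem:weights}. These are $\Gamma$-regular at all times, so the proof of \eqref{eq:chain} applies for every $\beta\ge1$. By regularity, and by Lemma~\ref{lem:weights}(iii) with $u$ the non-negative leading eigenvector of $\bar A$,
\[
\min_x\phi_\beta(x)\ge\Gamma^{-\ell}\max_x\phi_\beta(x)\ge s^\ell\exp\bigl[\beta(\bar\lambda-k\ell/R)\bigr].
\]
It remains to note that $k/R+Cs^{1/4}\le Cs^c/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:hubbard}}]
In this proof, $C$ denotes an absolute constant and ``site'' means a site of the lattice. Let $D=\max_{x\in\Omega}A_{xx}$.

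\emph{Step 1: hopping raises $\bar\lambda$ extensively.} Fix at least $L^2/4$ disjoint bonds. Take a configuration that attains $D$ and permute its sites uniformly at random. This does not change its diagonal entry. Each bond then holds exactly one electron of spin up with probability at least $2\nu(1-\nu)\ge\nu$. So some configuration attaining $D$ has at least $\nu L^2/4$ such bonds among those fixed.

Consider the configurations obtained by moving any subset of these electrons across their bonds. The corresponding principal submatrix of $\bar A$ dominates, entry-wise, $DI$ plus a Kronecker sum of matrices
\[
\begin{pmatrix}0&1\\1&\omega\end{pmatrix},\qquad|\omega|\le|U| .
\]
Each of these has largest eigenvalue at least $1/(1+|U|)$. Hence
\begin{equation}\label{eq:hub1}
\bar\lambda\ge D+c_2\ell,\qquad c_2=\frac{\nu}{8(1+|U|)} .
\end{equation}

\emph{Step 2: blocks.} Let $M\ge2$ be an integer to be chosen, and assume $L\ge M^2$. Cover the lattice by $\lfloor L/M\rfloor^2$ square blocks of side $M$, and treat each remaining site as a block of its own. Write
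\[
A=\sum_BA_B+A_{\rm out},
\]
where $A_B$ contains the terms inside block $B$, and $A_{\rm out}$ contains the at most $C\ell/M$ hopping terms between blocks. There is a corresponding decomposition of $\bar A$.

Call a block \emph{mixed} if, for at least one spin, it holds at least two electrons and at least two holes. Let $W_B$ be the diagonal indicator of this event, and let $W=\sum_BW_B$. Note that $W_B$ commutes with $A_B$ and $\bar A_B$. At most $4M^2$ hops are possible inside a mixed block, and at most eight inside any other block. Bounding the off-diagonal part of $\bar A$ by its column sums gives the inequality of quadratic forms on $\Omega$
\begin{equation}\label{eq:hub2}
\bar A\preceq(D+C\ell/M)I+4M^2W .
\end{equation}

\emph{Step 3: cancellation in a mixed block.} Let $\tau=M^{-2}$. Expanding in the hopping terms expresses an entry of $e^{\tau A_B}$ as a sum over sequences of hops, each with a sign and a positive weight. The corresponding entry of $e^{\tau\bar A_B}$ is the sum of the weights.

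Any two configurations of $B$ with the same electron numbers are connected by hops. If $B$ is mixed, one such configuration has two electrons of equal spin on opposite corners of a plaquette, with holes of that spin on the other two corners. Four hops exchange the two electrons and restore the configuration with sign $-1$. So sequences of both signs connect any two of these configurations, and the triangle inequality is strict. There are finitely many pairs of configurations of a block. Hence there is a $\theta\in(0,1]$, depending only on $M$ and $U$, such that entry-wise
\begin{equation}\label{eq:hub3}
|e^{\tau A_B}|\le\exp(\tau\bar A_B-\theta W_B).
\end{equation}

Now expand $e^{\tau A}$ in its Dyson series in $A_{\rm out}$. A term with $j$ hops between blocks touches at most $2j$ blocks. For an untouched block, $A_B$ commutes with all other factors. Its exponentials combine into $e^{\tau A_B}$, to which we apply \eqref{eq:hub3}. For a touched block, we use on each time interval of length $\sigma$ the bound
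\[
|e^{\sigma A_B}|\le e^{\theta\sigma/\tau}\exp\bigl(\sigma(\bar A_B-\theta W_B/\tau)\bigr).
\]
The scalar factors multiply to $e^\theta$ for each touched block. Resumming the series gives
\[
|e^{\tau A}|\le\exp\Bigl[\tau\bigl(\bar A-\theta M^2W+(e^{2\theta}-1)\bar A_{\rm out}\bigr)\Bigr].
\]

Compare spectral radii on $\Omega$, and use $e^{2\theta}-1\le7\theta$. With $\lambda_{\max}$ denoting the largest eigenvalue on $\Omega$, \eqref{eq:hub2} then gives
\[
\lambda\le\lambda_{\max}(\bar A-\theta M^2W)+\frac{C\theta\ell}{M}
\le\Bigl(1-\frac\theta4\Bigr)\bar\lambda+\frac\theta4\Bigl(D+\frac{C\ell}{M}\Bigr).
\]
By \eqref{eq:hub1}, it follows that $\bar\lambda-\lambda\ge\frac\theta4(c_2-C/M)\ell$. Choosing $M\ge2C/c_2$ proves the theorem with $\delta=\theta c_2/8$.
\end{proof}

\end{document}
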